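\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Range conditions for finitely many sensors of the 3D wave equation. Application to Gaussian process inference of the wave speed}
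\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many point sensors record a solution of the three dimensional free space wave equation with constant speed. Can the speed be found when the compactly supported initial condition is unknown and has no symmetry? We first characterize the signals that can occur. For every layout, and in every Sobolev class, the only constraints besides support and parity are finitely many polynomial moment identities. A dichotomy follows. If one of the two initial data is known to vanish and the other has nonzero integral, the speed is determined if and only if the sensors do \emph{not} lie on a common sphere. If both data are unknown, no finite layout determines it.

We then study wave-informed Gaussian process regression as the sampling rate grows. We use truncated Mat\'ern priors with fixed hyperparameters, a known noise level, and a true source in the native space, supported inside the prior's domain. In the identifiable case, marginal likelihood estimation of the speed is asymptotically efficient and the posterior satisfies a Bernstein--von Mises theorem, which extends to the source center and size for non coplanar sensors. In the other cases, on every short enough search interval, estimator and posterior converge to the upper endpoint instead of the true speed.
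\end{abstract}

{\footnotesize Keywords: wave equation, spherical means, range conditions, Gaussian process regression, physical parameter estimation, Bernstein--von Mises theorem.}

\section{Introduction}
In passive imaging one listens to a wave that one did not produce. The source is unknown, and often so is the propagation speed, although every reconstruction formula requires it. Photoacoustic tomography (PAT) is a typical example: there the speed is commonly tuned until the image looks sharp \cite{treeby}.

Henderson, Noble and Roustant \cite{hnr} proposed a statistical treatment for a small number of scattered sensors. They put Gaussian process priors on the initial data, propagate them through the wave equation, and read the speed, the source position and the source size off the marginal likelihood. Their method is called wave equation informed Gaussian process regression (WIGPR). They relate it to multilateration for point sources, test it on radially symmetric sources, and leave its use without symmetry for future work.

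Removing the symmetry changes the nature of the problem. The unknown becomes a function of three variables, while the data remain finitely many functions of one variable. The source cannot be recovered, and it seems to have enough freedom to compensate for any error in the speed. So it is unclear whether the number returned by the marginal likelihood reflects the wave or only the prior. We answer this question for every finite layout.

The first result is a range theorem (Theorem \ref{thm:range}). A relation between the signals at $x_1,\dots,x_q$ amounts to an identity $\sum_i g_i(|y-x_i|^2)=0$ on the source region. We prove that all such identities are polynomial, that they form a finite dimensional space, and that they are the only obstructions to realizing given signals. For almost every layout their number is $\sum_{n<q}\lfloor\sqrt n\rfloor$.

A change of speed dilates the time axis, so the question becomes whether these identities are invariant under dilation. They are, exactly when the sensors lie on a sphere. This gives Theorem \ref{thm:ident}. Suppose that only one initial datum is nonzero, as in PAT, and that its integral does not vanish. Then five generic sensors determine the speed, the barycenter of the source and its radius of gyration. On the other hand, no finite number of sensors on a sphere determines the speed. If both initial data are unknown, all finite layouts fail.

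We finally show that WIGPR follows this dichotomy, under the assumptions of Section \ref{sub:setting}. In the identifiable case it is semiparametrically efficient and its credible intervals are asymptotic confidence intervals (Theorem \ref{thm:bvm}). In the other cases its posterior still concentrates, but at a wrong value (Theorem \ref{thm:wrong}).

\paragraph{Related literature}
For centers filling a whole sphere, the range of the spherical mean transform is described in \cite{finchrakesh,akq}. It involves the moment conditions of Patch \cite{patch} and infinitely many conditions at the zeros of Bessel functions. The necessity of our conditions, and formula \eqref{eq:gps} below, come from the same elementary observation as Patch's. What we add is their completeness for an arbitrary finite set of centers. The closest analogues concern finitely many parallel projections \cite{hamaker,pss}, where translation invariance is available. In the language of web geometry, we compute the abelian relations of $q$ families of concentric spheres. We borrow from that field Abel's elimination method and the idea of letting a symmetry act on the space of relations \cite{web}; here the Laplacian plays that role. A closed range theorem for the dual problem of control by point sources, in the whole space, is proved in \cite{ammari}.

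Joint recovery of speed and source has been studied with data on an entire closed surface and under structural assumptions \cite{finchhickmann,liuuhlmann,moradifam1,moradifam2}, often through low frequency expansions; see \cite{stefanov} for an instability result. With finitely many sensors and a known speed, one can identify point sources \cite{jiliu} or bound the support \cite{sylvester}. Speed estimation from randomly forced waves is treated in \cite{fei,tiepner}. We are not aware of an earlier identifiability criterion for finite layouts and unrestricted sources.

Semiparametric Bernstein--von Mises theorems with Gaussian priors are proved in \cite{castillo}, and in \cite{magra} for a scalar parameter of a linear forward operator. Our proof is a direct Gaussian computation, in a model where the nuisance function is not identifiable.

\paragraph{Organization of the paper}
Section 2 recalls spherical means and WIGPR. Section 3 contains the range theorem and the identifiability criterion, and Section 4 the statistical results. Section 5 concludes. The proofs are in the appendix.

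\paragraph{Notations}
The sensors $x_1,\dots,x_q\in\R^3$ are distinct, $q\geq2$, and $r_i(y)=|y-x_i|$. They are \emph{cospherical} if they lie on a sphere of finite radius. The union of the lines through two sensors is $\Sigma$. The unit sphere is $S$, with surface element $d\Omega$. For an open set $D$, $H^s_c(D)$ consists of the elements of $H^s(\R^3)$ with compact support in $D$. For $q$-tuples of functions, $\langle G,\phi\rangle=\sum_i\int_0^\infty G_i\phi_i$ and $\|G\|^2=\langle G,G\rangle$.

\section{Background on spherical means and WIGPR}

\subsection{Sensor signals}
Let $w$ solve
\begin{equation}\label{eq:wave}
c^{-2}\partial_{tt}^2w-\Delta w=0\ \text{ in }\R^3\times\R_+,\qquad w(\cdot,0)=u_0,\quad \partial_tw(\cdot,0)=v_0,
\end{equation}
with $c>0$ and compactly supported $u_0\in H^1$, $v_0\in L^2$. We distinguish three models:
\[
\text{(U)}\ \ v_0=0,\ f=u_0;\qquad \text{(V)}\ \ u_0=0,\ f=v_0;\qquad \text{(UV)}\ \ f=(u_0,v_0).
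\]
In each case $f$ is called the source. Model (U) is that of PAT. Define the odd functions
\[
A_if(r)=r\int_Sf(x_i+r\gamma)\frac{d\Omega}{4\pi},\quad r\in\R,\qquad A=(A_1,\dots,A_q).
\]
Kirchhoff's formula and integration in spherical coordinates give
\begin{align}
w(x_i,t)&=(A_iu_0)'(ct)+c^{-1}A_iv_0(ct),\label{eq:kirchhoff}\\
\langle Af,\phi\rangle&=\frac1{4\pi}\int_{\R^3} f\,\sum_i\frac{\phi_i(r_i)}{r_i}\,dy.\label{eq:dual}
\end{align}
For odd $G$ put $E_jG=G(r_j)/r_j$, so that $A_jE_jG=G$. Both $A_j$ and $E_j$ are bounded on $L^2$ and intertwine $\Delta$ with $d^2/dr^2$. They are therefore bounded between $H^s(\R^3)$ and the odd part of $H^s(\R)$, for all $s\geq0$. For $i\neq j$ and $d=|x_i-x_j|$, a change of variables yields
\begin{equation}\label{eq:cross}
A_iE_jG(r)=\frac1{2d}\int_{r-d}^{r+d}G(u)\,du.
\end{equation}

\subsection{Wave equation informed regression \cite{hnr}}
Give $u_0$ and $v_0$ independent centered Gaussian priors with covariances $k_{\mathrm u}$ and $k_{\mathrm v}$, one of which is zero in models (U) and (V). Then $w$ is a Gaussian process with covariance
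\[
k_c=(\dot F_t\otimes\dot F_{t'})*k_{\mathrm u}+(F_t\otimes F_{t'})*k_{\mathrm v},
\]
where $F_t$ is the Green's function of \eqref{eq:wave}. Let $w_{\mathrm{obs}}$ be observations at space-time points $Z$, with independent Gaussian errors of variance $\sigma^2$. The speed is estimated by minimizing
\begin{equation}\label{eq:lik}
w_{\mathrm{obs}}^T\big(k_c(Z,Z)+\sigma^2I\big)^{-1}w_{\mathrm{obs}}+\log\det\big(k_c(Z,Z)+\sigma^2I\big).
\end{equation}

\section{What finitely many sensors determine}

\subsection{The range theorem}
Let $\cP$ be the space of tuples $\phi=(\phi_1,\dots,\phi_q)$ of odd polynomials such that
\begin{equation}\label{eq:rel}
\sum_{i=1}^q\frac{\phi_i(r_i(y))}{r_i(y)}=0
\end{equation}
identically in $y$. By \eqref{eq:dual}, $Af$ is always orthogonal to $\cP$.

Let $D\subset\R^3$ be a connected open set. It may contain sensors. Each $I_i=r_i(D)$ is an interval, open in $[0,\infty)$. Given compact intervals $K_i\subset I_i$, let $\cH^s_K$ be the space of tuples of odd functions $G_i\in H^s(\R)$ supported in $K_i\cup(-K_i)$. For $f\in H^s_c(D)$, the tuple $Af$ belongs to some $\cH^s_K$.

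\begin{theorem}\label{thm:range}
(i) For every layout, $\cP$ is finite dimensional and
\[
\dim\cP\ \geq\ \sum_{n=0}^{q-1}\lfloor\sqrt n\rfloor,
\]
with equality for almost every layout.

(ii) Let $s\geq0$. A tuple $G\in\cH^s_K$ equals $Af$ for some $f\in H^s_c(D)$ if and only if $\langle G,\phi\rangle=0$ for all $\phi\in\cP$. For fixed $K$ and $s$, one can choose $f$ as a bounded linear function of $G$, supported in a fixed compact subset of $D$.
\end{theorem}

Thus $q$ generic sensors, recording continuously, are tied together by only about $\frac23q^{3/2}$ scalar identities.

\subsection{Multilateration for extended sources}
Consider model (U) or (V), with $M=\int f\neq0$. The counterparts of the source position and size of \cite{hnr} are
\[
x_0=\frac1M\int yf(y)\,dy,\qquad \rho=\frac1M\int|y-x_0|^2f(y)\,dy.
\]
For $f\geq0$, $\rho$ is the squared radius of gyration. For a signal $g$, set
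\[
\mu_k(g)=\int_0^\infty t^{2k+1}g\,dt\ \text{ in (V)},\qquad \mu_k(g)=-\frac1{2k+2}\int_0^\infty t^{2k+2}g\,dt\ \text{ in (U)}.
\]
By \eqref{eq:kirchhoff} and \eqref{eq:dual}, in both models the signals $g_i=w(x_i,\cdot)$ satisfy
\begin{equation}\label{eq:mom}
\mu_k(g_i)=\frac1{4\pi c^{2k+3}}\int r_i^{2k}f.
\end{equation}
The observable ratios $\tau_i=\mu_1(g_i)/\mu_0(g_i)$ therefore obey
\begin{equation}\label{eq:gps}
c^2\tau_i=|x_i-x_0|^2+\rho,\qquad i=1,\dots,q.
\end{equation}
These are multilateration equations with one additional unknown. They are exact for sources of any shape and size.

The sensors fail to be cospherical exactly when $|x_i|^2$ is not an affine function of $x_i$. Equivalently, there are weights with $\sum\alpha_i=0$, $\sum\alpha_ix_i=0$ and $\sum\alpha_i|x_i|^2=1$. In that case \eqref{eq:gps} gives
\begin{equation}\label{eq:speed}
c^{-2}=\sum_i\alpha_i\tau_i.
\end{equation}

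\subsection{The identifiability criterion}
Formula \eqref{eq:speed} uses two numbers per sensor. The next result says that when it is unavailable, the complete signals do not determine the speed either.

Given a speed $c$ and a source $f$ compactly supported in $D$, call $c'$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(c'/c)\,r_i(\supp f)\subset I_i\qquad\text{for all }i.
\end{equation}
All speeds close to $c$ are admissible. If $D=\R^3$, all positive speeds are.

\begin{theorem}\label{thm:ident}
(i) In model (U) or (V), suppose that the sensors are not cospherical and that $\int f\neq0$. Any pair $(c',f')$ in the same model with the same signals has $c'=c$. If in addition the sensors are not coplanar, $f'$ has the same $M$, $x_0$ and $\rho$ as $f$.

(ii) Consider model (U) or (V) with cospherical sensors, or model (UV) with any sensors. Let $u_0\in H_c^{s_{\mathrm u}}(D)$ and $v_0\in H_c^{s_{\mathrm v}}(D)$, with $s_{\mathrm u}\geq1$, $s_{\mathrm v}\geq0$. For every admissible $c'$ there is a source $f'$, in the same model and the same spaces, such that $(c',f')$ and $(c,f)$ give identical signals at all sensors for all $t>0$. As $c'$ ranges over a compact interval of admissible speeds, $f'$ stays bounded and supported in a fixed compact subset of $D$.

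(iii) In model (U) or (V) with cospherical sensors, let $f$ be smooth, positive on an open ball $B$ and zero elsewhere. Assume that the center of $B$ is not on $\Sigma$ and that no sensor is on $\partial B$. Then for every $c'$ close to $c$, a continuous compactly supported source $f'\geq0$ gives the same signals at speed $c'$.
\end{theorem}

In models (U) and (V), three collinear sensors thus determine the speed, whereas the four vertices of a tetrahedron never do. A fifth sensor helps exactly when it is off the circumscribed sphere. Part (iii) shows that the positivity constraint of PAT does not restore identifiability.

\begin{remark}
The second experiment of \cite{hnr} estimates $c$ with both initial data unknown and radial. By part (ii), some structural assumption of this kind is necessary there.
\end{remark}

\begin{remark}
For sensors filling a sphere, the Bessel conditions of \cite{akq} are not dilation invariant. Theorem \ref{thm:range} shows that they have no exact counterpart on a finite subset. The bound on $f'$ in part (ii) depends on the layout, and we do not claim that it stays moderate for dense arrays.
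\end{remark}

\section{Consequences for Gaussian process regression}

\subsection{Setting and assumptions}\label{sub:setting}
\begin{enumerate}
\item[(a)] The set $D$ is bounded, open and connected. The speed is sought in $[c_-,c_+]$, where $0<c_-<c^*<c_+$ and $c^*$ is the true speed. The duration $T$ satisfies $c_-T>\max_i\sup_Dr_i$.
\item[(b)] We observe $w(x_i,jT/N)$, for $1\leq i\leq q$ and $1\leq j\leq N$, with independent $\mathcal N(0,\sigma^2)$ errors. The layout is fixed, $\sigma>0$ is known, and $N\to\infty$.
\item[(c)] Each unknown initial datum has a fixed prior covariance $\chi(y)\chi(y')k_\nu(y-y')$. Here $\chi$ is smooth, positive on $D$ and zero elsewhere, and $k_\nu$ is a Mat\'ern kernel, with $\nu_{\mathrm u}>1$ and $\nu_{\mathrm v}>0$. These bounds give the path regularity required in \cite{hnr}.
\item[(d)] The true source $f^*$ is fixed, with $u_0^*\in H_c^{\nu_{\mathrm u}+3/2}(D)$ and $v_0^*\in H_c^{\nu_{\mathrm v}+3/2}(D)$.
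\end{enumerate}
Let $\hat c$ be a minimizer of \eqref{eq:lik} on $[c_-,c_+]$. For statements about the posterior, $c$ receives an independent prior with a continuous positive density on this interval.

\subsection{The identifiable case}
Let $g^*$ be the tuple of noiseless signals. In model (V), consider the tuples $t\mapsto\phi(c^*t)$ with $\phi\in\cP$. In model (U), consider all their antiderivatives. Let $\Pi$ be the orthogonal projection of $\prod_iL^2(I_i/c^*)$ onto this finite dimensional space, and set
\[
\cI=\|\Pi(t\,\partial_tg^*)\|^2,\qquad v=\sigma^2T\,(c^*)^2/\cI.
\]

\begin{theorem}\label{thm:bvm}
Assume (a)--(d) in model (U) or (V). Suppose that the sensors are not cospherical and that $\int f^*\neq0$. Then $\cI>0$ and the following hold.

(i) $\sqrt N(\hat c-c^*)$ converges in law to $\mathcal N(0,v)$. No regular estimator has a smaller asymptotic variance in the model with unknown source.

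(ii) The total variation distance between the posterior law of $c$ and $\mathcal N(\hat c,v/N)$ tends to zero in probability.

(iii) If the sensors are also not coplanar, the posterior law of $\vartheta=(c,x_0,\rho)$ is in the same sense close to $\mathcal N(\hat\vartheta,V/N)$. Here $V$ is the efficient covariance matrix for $\vartheta$, and $\sqrt N(\hat\vartheta-\vartheta^*)$ converges in law to $\mathcal N(0,V)$.
\end{theorem}

The variance $v$ does not depend on the Mat\'ern parameters. It is computed from a Gram matrix of polynomials and finitely many moments of the signals, so it can serve as a criterion for placing sensors.

\subsection{The non identifiable case}
When all speeds in the search interval fit the data exactly, one might hope that the posterior stays spread out. It does not.

\begin{theorem}\label{thm:wrong}
Assume (a)--(d), either in model (U) or (V) with cospherical sensors, or in model (UV) with any sensors. Suppose that all speeds in $[c_-,c_+]$ are admissible for $(c^*,f^*)$, which holds if the interval is short enough. Then $\hat c\to c_+$ in probability. For every $\delta>0$, the posterior probability of $\{c>c_+-\delta\}$ tends to one in probability.
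\end{theorem}

A larger speed lowers the prior energy of the signals. The determinant in \eqref{eq:lik} rewards this, and no lack of fit opposes it.

\section{Conclusion and perspectives}
Apart from support constraints, finitely many sensors detect the speed of a wave with unrestricted source only through finitely many polynomial identities. With a single nonzero initial datum of nonzero integral, these identities determine the speed exactly when the layout is not cospherical. Under assumptions (a)--(d), WIGPR then uses them optimally, with no radial symmetry. In the remaining cases, a concentrated posterior is no evidence that the speed has been found. In practice, a spherical array should be complemented by a sensor off the sphere.

Our statistical results do not cover sources rougher than the native space, or the simultaneous tuning of the noise level and the Mat\'ern parameters. It would also be useful to quantify the ambiguity left by dense spherical arrays, and to treat the two dimensional equation.

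\appendix
\section{Appendix}

\subsection{Linear relations between radial functions}

\begin{lemma}\label{lem:rel}
Let $y_0\notin\Sigma$ and let $B$ be a small enough ball centered at $y_0$. If distributions $\phi_i$ on $r_i(B)$ satisfy \eqref{eq:rel} on $B$, then $\phi$ is the restriction of an element of $\cP$. Moreover $\dim\cP<\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the space of complex solutions on $B$.

\emph{Step 1: $\mathcal A$ is finite dimensional.} Write $\phi_i(r)/r=g_i(r^2)$. For $j\geq2$, let $\omega_j$ be a unit normal to the plane through $y_0,x_1,x_j$, and let
\[
V_j=\big(\omega_j\times(y-x_j)\big)\cdot\nabla
\]
be the corresponding rotation field. Then $V_jr_j^2=0$, while $V_jr_1^2$ does not vanish on $B$ if $B$ is small.

Each $V_j$ preserves the class of finite sums $\sum_kp_k(y)g_l^{(k)}(r_l^2)$ with polynomial coefficients. The operator $V_j\prod_{k=1}^n(V_j^2+k^2)$ annihilates polynomials of degree at most $n$. It thus annihilates such a sum when $l=j$ and all $\deg p_k\leq n$. Apply these operators to $\sum_lg_l(r_l^2)=0$ for $j=2,\dots,q$ in turn, with large enough integers $n_j$ that do not depend on $g$. What remains is
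\[
\sum_{k\leq m}p_k(y)g_1^{(k)}(r_1^2)=0,\qquad p_m=\prod_{j\geq2}(V_jr_1^2)^{2n_j+1}\neq0\ \text{ on }B.
\]
Near any point of $B$, complete $r_1^2$ to a coordinate system and integrate against a nonnegative bump in the two other coordinates. This gives a regular linear differential equation of order $m$ for $g_1$. Hence $g_1$ is smooth and is determined by its first $m$ Taylor coefficients at one point. The same holds for each $g_i$.

\emph{Step 2: solutions are odd and entire.} Since $\Delta(\phi(r)/r)=\phi''(r)/r$, the operator $d^2/dr^2$ acts on $\mathcal A$. By Step 1, each $\phi_i$ solves a constant coefficient equation, so it is entire. By analytic continuation, \eqref{eq:rel} holds on $\R^3\setminus\{x_1,\dots,x_q\}$. Therefore $\phi_i(r_i)/r_i$ extends smoothly across $x_i$. Restricting to a line through $x_i$ shows that $\phi_i$ is odd.

\emph{Step 3: $d^2/dr^2$ is nilpotent on $\mathcal A$.} An eigenvector with eigenvalue $k^2\neq0$ has the form $\phi_i=a_i\sinh(kr)$. As $\sinh(k|y|)/(k|y|)=\int_Se^{k\gamma\cdot y}d\Omega/4\pi$, we obtain
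\[
\int_Se^{k\gamma\cdot y}\sum_ia_ie^{-k\gamma\cdot x_i}\,d\Omega=0\qquad\text{for all }y.
\]
So $\sum_ia_ie^{-k\gamma\cdot x_i}$ is orthogonal to all polynomials on $S$, and vanishes there. Choose orthonormal $e_1,e_2$ such that the complex numbers $z_i=x_i\cdot e_1+\mathrm i\,x_i\cdot e_2$ are distinct. On the great circle spanned by $e_1,e_2$ the identity reads
\[
\sum_ia_i\exp\big(-k(\bar z_i\zeta+z_i/\zeta)/2\big)=0,\qquad|\zeta|=1,
\]
and it extends to all $\zeta\neq0$. Let $\zeta\to\infty$ along a ray on which the real parts of the $k\bar z_i\zeta$ are distinct. The terms have different exponential rates, so all $a_i$ vanish. Thus zero is the only possible eigenvalue, and the elements of $\mathcal A$ are tuples of polynomials.
\end{proof}

\begin{lemma}\label{lem:sphere}
If the sensors are cospherical, $\cP$ is spanned by homogeneous tuples $(a_ir^{2k+1})_{i\leq q}$.
\end{lemma}

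\begin{proof}
After translating and scaling, the sensors lie on $S$. Suppose that $\sum_kp_k=0$, where $p_k(y)=\sum_ia_{ik}|y-x_i|^{2k}$. For a spherical harmonic $Y$ of degree $\ell$, the Funk--Hecke formula gives
\[
\int_Sp_k(r\gamma)Y(\gamma)\,d\Omega=b_{k\ell}(r)\sum_ia_{ik}Y(x_i),\qquad b_{k\ell}(r)=2\pi\int_{-1}^1(1+r^2-2ru)^kP_\ell(u)\,du,
\]
with $P_\ell$ the Legendre polynomial. The integral $\int_{-1}^1u^nP_\ell$ is zero for $n<\ell$ and nonzero for $n=\ell$. So $b_{k\ell}=0$ for $k<\ell$, and $b_{k\ell}$ has degree exactly $2k-\ell$ for $k\geq\ell$. For fixed $\ell$, the nonzero $b_{k\ell}$ are thus linearly independent. The left sides above sum to zero over $k$, so each of them vanishes. As $Y$ is arbitrary, every $p_k$ is zero.
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{thm:range}]
$(i)$: Finite dimensionality is in Lemma \ref{lem:rel}. Pair the tuple $\phi_i=\sum_ka_{ik}r^{2k+1}/(2k+1)!$ with a vector of formal power series $(\sum_kb_{ik}z^k)_i$ through $\sum_{i,k}a_{ik}b_{ik}$. The left side of \eqref{eq:rel} is then the pairing of $\phi$ with the vector $\big(\sinh(\sqrt z\,r_i)/(\sqrt z\,r_i)\big)_i$.

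Let $Y_0,Y_1,\dots$ be a basis of real homogeneous harmonic polynomials, orthonormal on $S$ and ordered by degree. The degree of $Y_n$ is $\ell_n=\lfloor\sqrt n\rfloor$. The addition theorem for spherical Bessel functions \cite{dlmf} reads
\[
\frac{\sinh(\sqrt z|x-y|)}{\sqrt z|x-y|}=\sum_n(-z)^{\ell_n}\Psi_n(z,x)\Psi_n(z,y),\qquad\Psi_n(z,y)=Y_n(y)\sum_{k\geq0}\beta_{nk}z^k|y|^{2k},
\]
with all $\beta_{nk}>0$. The polynomials $Y_n(y)|y|^{2k}$ are linearly independent. So $\cP$ is the annihilator of the $\R[[z]]$-module generated by the vectors $(z^{\ell_n}\Psi_n(z,x_i))_i$. By the Smith normal form, $\dim\cP$ is the least order in $z$ of a determinant of $q$ of these vectors. This order is at least $\sum_{n<q}\ell_n$. Equality holds when $\det(Y_n(x_i))_{n<q,\,i\leq q}\neq0$, and this determinant is a nonzero polynomial in the layout.

$(ii)$: Necessity follows from \eqref{eq:dual}. For sufficiency we may enlarge the $K_i$. We write $K_i^\circ$ for the interior relative to $[0,\infty)$.

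\emph{Step 1: choice of the intervals.} We arrange that
\begin{equation}\label{eq:cover}
K_j\subset r_j(\Omega_j),\qquad\text{where }\Omega_j=\{y\in D:\ r_i(y)\in K_i^\circ\text{ for all }i\neq j\}.
\end{equation}
Take a connected finite union $O$ of open balls, with $\overline O\subset D$ and $K_i\subset r_i(O)$ for all $i$. After a small perturbation, no center is on $\Sigma$ and no sensor is on a boundary sphere. Let $F_i$ be the set of points where $r_i$ attains its maximum over $\overline O$, or its minimum if that is positive. Then $F_i\subset\partial O$.

A point of $F_i\cap F_j$ would be extremal for both $r_i$ and $r_j$ on one of the closed balls, whose center would then be aligned with $x_i$ and $x_j$. So the $F_i$ are pairwise disjoint. Join a minimizer of $r_j$ on $\overline O$ to a maximizer by a path $\Gamma_j$ lying in $O$, except possibly for its ends. This compact path avoids $F_i$ for $i\neq j$.

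Replace $K_i$ by the interval $r_i(\overline O)$ with its nonzero endpoints moved inwards by $\delta$. For small $\delta$ the new intervals contain the old ones, and $\Gamma_j\subset\Omega_j$. Since $r_j(\Gamma_j)=r_j(\overline O)$, this proves \eqref{eq:cover}.

\emph{Step 2: a parametrix.} If $0\in K_j$, then $x_j\in\Omega_j$. In that case choose a smooth even cutoff $\psi_j$, equal to $1$ near $0$, such that $\psi_j(r_j)$ has compact support in $\Omega_j$. Otherwise set $\psi_j=0$.

By \eqref{eq:cover}, each sphere centered at $x_j$ with radius in $K_j\cap\supp(1-\psi_j)$ meets $\Omega_j\setminus\Sigma$. By compactness, some nonnegative function in $C_c^\infty(\Omega_j\setminus\Sigma)$ has a positive mean on all these spheres. Multiplying by a smooth function of $r_j$, we obtain $\chi_j$ for which these means equal $1$. Define
\[
\mathcal B_jG_j=E_j(\psi_jG_j)+\chi_jE_j\big((1-\psi_j)G_j\big),\qquad\mathcal BG=\sum_j\mathcal B_jG_j.
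\]
Then $\mathcal B$ is bounded from $\cH^s_K$ to $H^s(\R^3)$, with support in a fixed compact subset of $D$, and $A_j\mathcal B_jG_j=G_j$.

Let $i\neq j$. By the definition of $\Omega_j$, $A_i\mathcal B_jG_j$ is supported in $K_i\cup(-K_i)$. Its first term gains one derivative, by \eqref{eq:cross}. Its second term has a smooth kernel, because $r_i$ and $r_j$ have independent gradients off $\Sigma$. Hence $A\mathcal B$ is a compact perturbation of the identity of $\cH^s_K$, and its range is closed of finite codimension. The larger subspace $\mathcal W=\cH^s_K\cap A(H^s_c(D))$ is then closed too.

\emph{Step 3: the annihilator.} Let $l$ be a continuous functional on $\cH^s_K$ that vanishes on $\mathcal W$. Put $\Omega=\bigcap_j\Omega_j$. By \eqref{eq:cover}, $r_i(\Omega)=K_i^\circ$ and $r_i(\Omega\setminus\Sigma)=K_i^\circ\setminus\{0\}$. The functional $l$ defines distributions $\phi_i$ on $K_i^\circ\setminus\{0\}$. Since $l(Af)=0$ for $f\in C_c^\infty(\Omega)$, they satisfy \eqref{eq:rel} on $\Omega\setminus\Sigma$. By Lemma \ref{lem:rel}, each $\phi_i$ is locally a polynomial, hence a polynomial, and $\phi\in\cP$.

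On smooth tuples supported in $K_i^\circ\cup(-K_i^\circ)$, the difference $l-\langle\cdot,\phi\rangle$ is supported at the origin. It is a finite sum $\sum a_{ik}G_i^{(2k+1)}(0)$ over indices with $x_i\in\Omega$. It vanishes on $A(C_c^\infty(\Omega))$, and $(A_if)^{(2k+1)}(0)=\Delta^kf(x_i)$, so all $a_{ik}$ are zero. These smooth tuples are dense in $\cH^s_K$, so $l=\langle\cdot,\phi\rangle$.

By the Hahn--Banach theorem, $\mathcal W=\cH^s_K\cap\cP^\perp$. Finally, $A\mathcal B$ has a bounded right inverse on its range. Choosing preimages for a basis of a complement of that range in $\mathcal W$ gives the required bounded linear map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
$(i)$: By \eqref{eq:mom}, $\int f'\neq0$. Formula \eqref{eq:speed} applies to both pairs, so $c'=c$, and \eqref{eq:mom} then gives $M$. Differences of the equations \eqref{eq:gps} give $(x_i-x_j)\cdot x_0$. For non coplanar sensors this determines $x_0$, and then $\rho$.

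$(ii)$: Put $\lambda=c'/c$ and $G^\lambda(r)=\lambda G(r/\lambda)$. The right side of \eqref{eq:kirchhoff} is unchanged if $(c,Au_0,Av_0)$ is replaced by $(c',(Au_0)^\lambda,(Av_0)^\lambda)$. By \eqref{eq:adm}, each dilated tuple stays in a bounded subset of some $\cH^s_K$, with its own exponent $s$, as $c'$ ranges over a compact admissible interval.

For a tuple $\phi$ homogeneous of degree $2k+1$, we have $\langle G^\lambda,\phi\rangle=\lambda^{2k+3}\langle G,\phi\rangle$. For cospherical sensors, Lemma \ref{lem:sphere} thus shows that $(Af)^\lambda\perp\cP$, and Theorem \ref{thm:range} provides $f'$.

Now consider model (UV). Let $\mathcal T=\prod_iC_c^\infty(I_i\setminus\{0\})$, with elements extended as odd functions. Any linear functional on a finite dimensional space of polynomial tuples is represented by an element of $\mathcal T$. So there are $e_{\mathrm u},e_{\mathrm v}\in\mathcal T$ such that $(Au_0)^\lambda-e_{\mathrm u}$ and $(Av_0)^\lambda-e_{\mathrm v}$ are orthogonal to $\cP$. These two tuples are realized by Theorem \ref{thm:range}.

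It remains to realize the signal $g(c't)$, where $g=e_{\mathrm u}'+e_{\mathrm v}/c'$ on $(0,\infty)$. Differentiation maps $\cP$ injectively into tuples of even polynomials, so $\cP\cap\cP'=\{0\}$. We can therefore choose $G_1\in\mathcal T$ with
\[
\langle G_1,\phi\rangle=0,\qquad\langle G_1,\phi'\rangle=-\langle g,\phi\rangle\qquad\text{for all }\phi\in\cP.
\]
Define $G_2\in\mathcal T$ by $G_2=c'(g-G_1')$ on $(0,\infty)$. It is also orthogonal to $\cP$. Adding preimages of $G_1$ and $G_2$ to the new position and velocity produces the missing signal. All corrections can be chosen linearly in fixed finite dimensional spaces, which gives the uniform bounds.

$(iii)$: Define the disjoint sets $F_i$ as in Step 1 above, with $O=B$. Choose smooth cutoffs $0\leq\eta_i\leq1$ with disjoint supports, equal to $1$ near $F_i$. Put $f_i=\eta_if$, $f_0=f-\sum_{i\geq1}f_i$, and
\[
\tilde f_\lambda(y)=f_0(y)+\sum_{i\geq1}f_i\big(x_i+(y-x_i)/\lambda\big)\geq0.
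\]
Then $\tilde f_\lambda\to f$ in $H^2$ as $\lambda\to1$. The image of the $i$-th summand under $A_i$ is exactly $(A_if_i)^\lambda$. So the $i$-th component of $(Af)^\lambda-A\tilde f_\lambda$ involves only the $f_j$ with $j\neq i$, whose supports avoid $F_i$. For $\lambda$ near $1$, its support in $[0,\infty)$ lies in a fixed compact subset of $r_i(B)$.

This tuple is orthogonal to $\cP$ and tends to $0$ in $H^2$. By Theorem \ref{thm:range} with $D=B$, it equals $Ah_\lambda$, where $h_\lambda\to0$ in $H^2$, hence uniformly, with support in a fixed compact subset of $B$. On that subset $\tilde f_\lambda$ is bounded below by a positive constant for $\lambda$ near $1$. Take $f'=\tilde f_\lambda+h_\lambda$.
\end{proof}

\subsection{The marginal likelihood}
Constants $C,C'$ are positive and independent of $N$ and $c$. Put
\[
\theta=\log(c/c^*),\qquad\eps=\sigma\sqrt{T/N},\qquad\mathcal Y=L^2(\R_+)^q.
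\]
Let $\mathbb H$ be the reproducing kernel Hilbert space of the prior. It is $\chi H^{\nu+3/2}(\R^3)$, or a product of two such spaces. Functions in $H^{\nu+3/2}$ supported in a fixed compact subset of $D$ embed continuously in it. In particular $f^*\in\mathbb H$.

Let $\cG_\theta:\mathbb H\to\mathcal Y$ send a source to its signals at speed $c$. Set $a=\nu_{\mathrm u}+1/2$ in (U), $a=\nu_{\mathrm v}+3/2$ in (V), and let $a$ be the smaller of the two in (UV). Then $a>3/2$. The operators $\cG_\theta$ are uniformly bounded into the space $\mathcal V$ of tuples in $H^a(\R_+)^q$ supported in $[0,T]$. Define
\[
\Lambda=\eps^{-1/a},\qquad\text{so that }\ \eps\Lambda^{3/2}\to0.
\]

Let $\cS g$ be the step function equal to $g(jT/N)$ on $((j-1)T/N,jT/N]$. Then $\|(\cS-I)g\|\leq C\eps^2\|g\|_{H^1}$ on $\mathcal V$. Realize the observation errors as $\sigma$ times the normalized integrals over these cells of a white noise $\xi$ on $\mathcal Y$.

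The embedding $\mathcal V\to\mathcal Y$ has singular values $s_j\leq Cj^{-a}$, and the embedding $\mathcal V\to H^1$ is Hilbert--Schmidt. Consequently, uniformly in $g\in\mathcal V$,
\begin{align}
\eps^{-1}|\langle\xi,g\rangle|&\leq O_P(\Lambda^{1/2})\big(\eps^{-2}\|g\|^2+\|g\|_{H^a}^2\big)^{1/2},\label{eq:n1}\\
\eps^{-1}|\langle\xi,(\cS-I)g\rangle|&\leq O_P(\eps)\|g\|_{H^a}.\label{eq:n2}
\end{align}
Indeed, the squared norms of these two random functionals have expectations $\sum_js_j^2/(s_j^2+\eps^2)\leq C\Lambda$ and $O(\eps^2)$.

With $\delta=\cG_\theta f-g^*$ and $\sM=\cG_\theta/\eps$, define
\[
J(f)=\eps^{-2}\|\delta\|^2-2\eps^{-1}\langle\xi,\delta\rangle+\|f\|_{\mathbb H}^2,\qquad\sH=I+\sM^*\sM,\qquad\cL(\theta)=\min J+\log\det\sH.
\]
Define $J_N$, $\sH_N$ and $\cL_N$ in the same way from $\cS\delta$ and $\cS\sM$. Up to a term independent of $\theta$, $\cL_N$ is the criterion \eqref{eq:lik}. Given $\theta$, the posterior of $f$ is Gaussian, centered at the minimizer of $J_N$, with covariance $\sH_N^{-1}$ in orthonormal coordinates of $\mathbb H$. The objects without the index $N$ describe the continuous observation $g^*+\eps\xi$. Finally let
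\[
d_\theta^2=\min_f\big(\eps^{-2}\|\cG_\theta f-g^*\|^2+\|f\|_{\mathbb H}^2\big).
\]

\begin{lemma}\label{lem:disc}
Uniformly in $\theta$, both $|\cL_N(\theta)-\cL(\theta)|$ and the squared total variation distance between the two posteriors given $\theta$ are at most $O_P(\eps)(\Lambda+d_\theta^2)$.
\end{lemma}

\begin{proof}
Put $e(f)=1+\eps^{-2}\|\delta\|^2+\|f\|^2_{\mathbb H}$, so that $\|\delta\|_{H^a}^2\leq Ce$. By \eqref{eq:n1} and \eqref{eq:n2},
\[
|J-e|\leq1+O_P(\Lambda^{1/2})\,e^{1/2},\qquad|J_N-J|\leq O_P(\eps)\,e.
\]
Comparison with the minimizer of $e$ shows that the minimizers $\bar f$ of $J$ and $\bar f_N$ of $J_N$ both satisfy $e\leq O_P(1)(\Lambda+d_\theta^2)$. Hence the two minima differ by at most $\eta=O_P(\eps)(\Lambda+d_\theta^2)$, and
\[
\|\sH^{1/2}(\bar f_N-\bar f)\|_{\mathbb H}^2=J(\bar f_N)-J(\bar f)\leq2\eta.
\]
In Hilbert--Schmidt norm, $(\cS-I)\sM$ is $O(\eps)$ and $\sM\sH^{-1/2}$ is $O(\Lambda^{1/2})$. So $\sH^{-1/2}\sH_N\sH^{-1/2}-I$ has trace norm $O(\eps\Lambda^{1/2})$. This bounds the difference of the log determinants. Together with the bound on the means, it also bounds the Kullback--Leibler divergence of the two Gaussian laws. Pinsker's inequality concludes.
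\end{proof}

We now use dilations. The operators $U_\theta g(t)=e^{\theta/2}g(e^\theta t)$ form a unitary group on $\mathcal Y$, with skew-adjoint generator $\cD=t\partial_t+1/2$. By \eqref{eq:kirchhoff},
\[
\cG_\theta=U_\theta\cG_0e^{-\kappa\theta},
\]
where $\kappa$ acts as $1/2$ on $u_0$ and as $3/2$ on $v_0$. Put
\[
\sK_\theta=\cG_0e^{-2\kappa\theta}\cG_0^*,\qquad\sP_\theta=\sK_\theta(\sK_\theta+\eps^2)^{-1},\qquad\sQ_\theta=I-\sP_\theta,
\]
as well as $\tilde\sP_\theta=U_\theta\sP_\theta U_{-\theta}$ and $g_\theta=U_{-\theta}g^*$. Minimizing $J$ gives
\begin{equation}\label{eq:dec}
\cL(\theta)=d_\theta^2+2X_\theta-W_\theta+\Phi_\theta,
\end{equation}
where
\begin{align*}
d_\theta^2&=\eps^{-2}\langle g_\theta,\sQ_\theta g_\theta\rangle,&X_\theta&=\eps^{-1}\langle\xi,(I-\tilde\sP_\theta)g^*\rangle,\\
W_\theta&=\langle\xi,\tilde\sP_\theta\xi\rangle-\tr\sP_\theta,&\Phi_\theta&=\log\det(I+\eps^{-2}\sK_\theta)-\tr\sP_\theta.
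\end{align*}

\begin{lemma}\label{lem:terms}
For large $N$, with primes denoting derivatives in $\theta$,
\[
C'\Lambda\leq-\Phi_\theta'\leq C\Lambda,\qquad\mathbb EW_\theta^2\leq C\Lambda,\qquad\mathbb E(W_\theta')^2\leq C\Lambda^3,\qquad\mathbb E(\eps X_\theta')^2\leq C(1+\Lambda|\theta|)^2.
\]
\end{lemma}

\begin{proof}
We drop the index $\theta$ on operators. The eigenvalues $\lambda_j$ of $\sK$ are at most $Cj^{-2a}$. They are also at least $C'j^{-2a}$. Indeed, by the operator $\mathcal B_1$ above, every $H^a$ function with zero mean and support in a fixed small interval is the signal at $x_1$ of a source of comparable norm. Hence $C'\Lambda\leq\tr\sP^2\leq\tr\sP\leq C\Lambda$.

We have $\sK\leq-\sK'\leq3\sK$ and $\sP'=\eps^{-2}\sQ\sK'\sQ$, so $0\leq-\sP'\leq3\sP$. Also $\Phi'=\eps^{-2}\tr(\sP\sQ\sK')$, so $-\Phi'$ lies between $\tr\sP^2$ and $3\tr\sP^2$. Moreover $\mathbb EW^2=2\tr\sP^2$. This proves the first two claims.

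For $g$ in the range of $\sK^{1/2}$, we have $\|g\|_{H^a}\leq C\|\sK^{-1/2}g\|$. Interpolation gives
\[
\|\cD g\|\leq C\|g\|^{1-1/a}\|\sK^{-1/2}g\|^{1/a}.
\]
Since $\|\sK^{-1/2}\sP\|\leq\eps^{-1}$, we get $\|\cD\sP\|\leq C\Lambda$. Applying the inequality to eigenvectors, with $p_j=\lambda_j/(\lambda_j+\eps^2)$, we also get
\[
\|\cD\sP\|_{HS}^2\leq C\sum_jp_j^2\lambda_j^{-1/a}\leq C\Lambda^2\sum_jp_j\leq C\Lambda^3.
\]
As $\cD\cG_0$ is Hilbert--Schmidt, $\tilde\sP$ is continuously differentiable in Hilbert--Schmidt norm, with
\[
\tilde\sP'=U_\theta\big(\cD\sP+(\cD\sP)^*+\sP'\big)U_{-\theta}.
\]
Thus $W$ and $X$ have absolutely continuous paths, and $\mathbb E(W')^2=2\|\tilde\sP'\|_{HS}^2\leq C\Lambda^3$.

Finally $\mathbb E(\eps X')^2=\|\tilde\sP'g^*\|^2$, and
\[
\|\tilde\sP'g^*\|\leq\|\cD\sP g^*\|+\|\cD\sP\|\,\|g_\theta-g^*\|+\|\cD g_\theta\|+3\|g^*\|\leq C(1+\Lambda|\theta|).
\]
Here we used $\|\sK^{-1/2}\sP g^*\|\leq C\|f^*\|_{\mathbb H}$ and $\|g_\theta-g^*\|\leq|\theta|\,\|\cD g^*\|$.
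\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
Here $\kappa$ is a scalar. Let $\cR$ be the closure of $\cG_0\mathbb H$ in $\mathcal Y$. By \eqref{eq:dual} and Lemma \ref{lem:rel}, a tuple is orthogonal to $\cR$ if and only if its restriction to the intervals $I_i/c^*$ lies in the polynomial space defining $\Pi$. So $\Pi$ extends to the orthogonal projection of $\mathcal Y$ onto $\cR^\perp$, and we keep the same notation. Since $\Pi g^*=0$, we have $\cI=\|\Pi\cD g^*\|^2$. We write $\theta=\eps h$.

\emph{Step 1: a global bound.} With the weights of \eqref{eq:speed}, define
\[
l(g)=(c^*)^2\sum_i\alpha_i\mu_1(g_i)-\mu_0(g_1),
\]
where the moments are taken over a bounded interval containing $[0,T]$ and the supports of all $g_\theta$. This bounded functional vanishes on $\cR$, by \eqref{eq:mom}. The tuple $g_\theta=e^{-\kappa\theta}\cG_{-\theta}f^*$ consists of signals at speed $c^*e^{-\theta}$. Hence $l(g_\theta)=(e^{2\theta}-1)\mu_0(g_{\theta,1})$, and the last factor is bounded away from zero because $\int f^*\neq0$. Therefore $\|\Pi g_\theta\|\geq C'|\theta|$, which gives $\cI>0$. Using $\sQ_\theta\geq\Pi$ for the lower bound and the competitor $f^*$ for the upper bound,
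\begin{equation}\label{eq:global}
C'h^2\leq d_{\eps h}^2\leq C(1+h^2).
\end{equation}

\emph{Step 2: a local expansion.} The following limits are uniform for bounded $h$. As $g^*$ is in the range of $\sK_0^{1/2}$, the spectral theorem and dominated convergence give
\[
\sQ_\theta\to\Pi\ \text{ strongly},\qquad\eps^{-1}\sQ_\theta g^*\to0,\qquad\eps^{-2}\langle g^*,\sQ_\theta g^*\rangle\to\|\sK_0^{-1/2}g^*\|^2.
\]
Also $(g_\theta-g^*)/\eps\to-h\cD g^*$. It follows that
\begin{equation}\label{eq:local}
d_{\eps h}^2-d_0^2\to\cI h^2,\qquad\eps^{-1}\sQ_\theta g_\theta\to-h\,\Pi\cD g^*.
\end{equation}
Let $\zeta=\langle\xi,\Pi\cD g^*\rangle\sim\mathcal N(0,\cI)$ and $\tilde X(h)=X_{\eps h}+h\zeta$. By \eqref{eq:local}, $\mathbb E\tilde X(h)^2\to0$ locally uniformly. By Lemma \ref{lem:terms}, $\mathbb E\tilde X'(h)^2\leq C(1+\eps\Lambda|h|)^2$. On a fixed interval, $\sup\tilde X^2\leq C\int(\tilde X^2+|\tilde X\tilde X'|)$, which tends to zero in mean. For $h_0\geq1$, since $|h|\leq C/\eps$,
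\[
\mathbb E\sup_{|h|\geq h_0}\frac{|\tilde X(h)-\tilde X(0)|}{h^2}\leq\int\frac{\mathbb E|\tilde X'(u)|}{\max(h_0,|u|)^2}\,du\leq\frac C{h_0}+C\eps\Lambda\log\frac1\eps.
\]
So $\sup_h|\tilde X(h)|/(1+h^2)\to0$ in probability. Similarly,
\[
\mathbb E\sup_h\frac{|W_{\eps h}-W_0|}{1+h^2}\leq\int\frac{\eps\,\mathbb E|W'_{\eps u}|}{1+u^2}\,du\leq C\eps\Lambda^{3/2}\to0,
\]
and $|\Phi_{\eps h}-\Phi_0|\leq C\eps\Lambda|h|$. Combining \eqref{eq:dec}, \eqref{eq:global} and Lemma \ref{lem:disc}, we obtain, uniformly over the whole search interval,
\begin{equation}\label{eq:lan}
\cL_N(\eps h)-\cL_N(0)=d_{\eps h}^2-d_0^2-2\zeta h+o_P(1)(1+h^2).
\end{equation}

\emph{Step 3: the speed.} By \eqref{eq:local}, the left side of \eqref{eq:lan} converges to $\cI h^2-2\zeta h$, locally uniformly in probability. By \eqref{eq:global}, with probability tending to one it is at least $C'h^2/2-C(1+\zeta^2)$ for all $h$. So its minimizers equal $\zeta/\cI+o_P(1)$. By dominated convergence, the posterior density of $h$ is close in $L^1$ to that of $\mathcal N(\zeta/\cI,1/\cI)$, in probability. The change of variable $c=c^*e^{\eps h}$ gives the limit law in $(i)$, and $(ii)$.

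\emph{Step 4: the source parameters.} Suppose that the sensors are not coplanar. Let $m_1(f),\dots,m_5(f)$ be the integrals of $f$ against $1,y_1,y_2,y_3,|y|^2$. These five functions are linear combinations of $1$ and the $r_i^2$. By \eqref{eq:mom}, $m_k(f)=\langle\varphi_k,\cG_0f\rangle$ for some linearly independent $\varphi_k\in\cR$.

Given $\theta$, in the continuous model, $(m_k)$ is Gaussian with covariance $\eps^2e^{2\kappa\theta}\langle\varphi_k,\sP_\theta\varphi_l\rangle$ and mean
\[
e^{\kappa\theta}\big(\langle\varphi_k,g_\theta-\sQ_\theta g_\theta\rangle+\eps\langle\xi,U_\theta\sP_\theta\varphi_k\rangle\big).
\]
Put $b=(\cD-\kappa)g^*$ and fix $h$. By \eqref{eq:local} and $\Pi\varphi_k=0$, the vector $(m_k(f)-m_k(f^*))/\eps$ has conditional mean $\langle\xi,\varphi_k\rangle-h\langle\varphi_k,b\rangle+o_P(1)$. Its conditional covariance tends to the invertible matrix $(\langle\varphi_k,\varphi_l\rangle)$. By Lemma \ref{lem:disc}, the same normal approximation holds in total variation in the sampled model.

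Integrate over $h$ using Step 3. The posterior of $(\theta,m(f)-m(f^*))/\eps$ is then close in total variation to the normal law with means $\langle\xi,\psi_k\rangle$ and covariances $\langle\psi_k,\psi_l\rangle$, where
\[
\psi_0=\Pi b/\cI,\qquad\psi_k=\varphi_k-\langle\varphi_k,b\rangle\psi_0\quad(1\leq k\leq5).
\]
Near the true value, $(\theta,m)\mapsto(c,M,x_0,\rho)$ is a diffeomorphism. Changing variables and integrating out $M$ gives the normal approximation in $(iii)$. Its center $\hat\vartheta$ has the same limiting covariance as the posterior, and may be taken to be the coordinatewise posterior median.

\emph{Step 5: efficiency.} Under the alternatives $(\theta,f)=(\eps h,f^*+\eps\dot f)$ with $\dot f\in C_c^\infty(D)$, the log likelihood ratio of the sampled model is
\[
\langle\xi,u\rangle-\tfrac12\|u\|^2+o_P(1),\qquad u=hb+\cG_0\dot f.
\]
The tuples $\cG_0\dot f$ are dense in $\cR$, since the description of $\cR^\perp$ above used only such test functions. So each $\psi_k$ lies in the closure of the space of these $u$. Moreover $\langle\psi_0,u\rangle=h$, and in the setting of Step 4, $\langle\psi_k,u\rangle=m_k(\dot f)$. In this situation the convolution theorem \cite[Theorem 3.11.2]{vw} states that the limit law of any regular estimator is a convolution with the centered normal law of covariance $(\langle\psi_k,\psi_l\rangle)$. This proves the optimality claims in $(i)$, which uses only $\psi_0$, and in $(iii)$.
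\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wrong}]
By Theorem \ref{thm:ident}$(ii)$, for every $\theta$ in the search interval we can write $g^*=\cG_\theta f_\theta$ with $\|f_\theta\|_{\mathbb H}\leq C$. Hence $d_\theta\leq C$, and Lemma \ref{lem:disc} gives $\sup|\cL_N-\cL|=o_P(1)$.

The tuple $(I-\tilde\sP_\theta)g^*=\cG_\theta\sH^{-1}f_\theta$ has norm at most $C\eps$ in $\mathcal Y$ and at most $C$ in $\mathcal V$. By \eqref{eq:n1}, $\sup|X_\theta|=O_P(\Lambda^{1/2})$.

For centered quadratic forms in Gaussian variables, the $L^4$ norm is at most an absolute constant times the $L^2$ norm. Lemma \ref{lem:terms} and H\"older's inequality therefore give
\[
\mathbb E\sup_\theta W_\theta^4\leq C\int\mathbb E\big(W_\theta^4+|W_\theta|^3|W_\theta'|\big)\,d\theta\leq C\Lambda^3.
\]
By \eqref{eq:dec}, $\cL_N=\Phi+O_P(\Lambda^{3/4})$ uniformly. The lower bound on $-\Phi'$ now yields, uniformly in $\theta_1<\theta_2$,
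\[
\cL_N(\theta_1)-\cL_N(\theta_2)\geq C'\Lambda(\theta_2-\theta_1)-O_P(\Lambda^{3/4}).
\]
So $\hat c\to c_+$ in probability. For small $\delta>0$, with probability tending to one, the marginal likelihood on $\{c\leq c_+-\delta\}$ is smaller than on $\{c\geq c_+-\delta/2\}$ by a factor $e^{-C'\delta\Lambda}$. The latter set has positive prior mass, which proves the statement on the posterior.
\end{proof}

\end{document}
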